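# HazardRank: Online Learning to Rank Reduces to Offline Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank (OL2R) improves a ranker from clicks while the ranker is serving users. Its guarantees have been tied to particular scoring models, particular click models, or a single query, which keeps general offline ranking methods out of reach. We prove that OL2R reduces to supervised learning to rank. The reduction sorts documents by their scores plus heavy-tailed noise. It turns each click into a softmax or RankNet training example from which position bias cancels exactly. The examination probabilities are never estimated, and they may depend on the query, the user and the documents ranked above.

With $L$ candidates per query, any offline learner whose excess softmax risk on $n$ sessions is $\mathcal E/n$ yields click regret of order $\sqrt{LT\mathcal E}$ over $T$ rounds, using $\log_2T$ training calls. The guarantee extends to DCG, NDCG and mis-ordered pairs. Under standard click models, a scoring class $\mathcal F$ gives the leading term $\sqrt{LT\log|\mathcal F|}$, whatever the length of the displayed list. A lower bound matches this rate up to a factor of order $\sqrt{\log L}$.

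## 1 Introduction

An OL2R system learns from the clicks on its own results, so it needs no relevance labels. Offline learning to rank needs labels, but it has much stronger tools. One chooses a model, such as a tree ensemble or a neural network, and minimizes a pairwise or listwise loss [3, 4]. PairRank [10] was proposed to bring this practice online. It does so for a linear RankNet, and its authors name deep models and the direct optimization of metrics such as NDCG as the next goals. The general question is whether *any* supervised ranker can be moved online with an optimal guarantee on ranking metrics.

There are two obstacles. The first is exploration. PairRank shuffles the pairs whose confidence intervals leave their order undecided, but a general learner returns only scores. The second is bias. The analysis of PairRank takes the mean label of a collected pair to depend only on the two documents. If users look at higher positions more often, the upper document tends to win even when the two are equally relevant. The size of this effect is unknown, and it varies with the query, the user and the rest of the list.

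In this work, one randomization removes both obstacles. We add independent Pareto noise to the scores and sort. Each position is then filled by a lottery with known odds. Whether the user examines the position does not depend on who won the lottery. So, given a click there, the identity of the clicked document follows a softmax law that involves only the odds and the relevances. The Pareto tail also makes two documents compete for a position with probability about inversely proportional to their score gap, which provides enough exploration without confidence intervals. The odds are hazard rates of the noise, and we call the method HazardRank.

Our main theorem bounds the regret of HazardRank by the excess risk of the learner, with absolute constants. It needs no minimum gap, no eigenvalue condition and no assumption on the form of the model. The main step is a contraction inequality. It shows that retraining cuts a measure of the ranker's error by a constant factor at every cutoff of the list, up to the learner's own error. For finite scoring classes the resulting rate nearly matches a lower bound that holds even when the click model is known.

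## 2 Related Work

Earlier guarantees fall into three families.

The first treats ranking as a bandit problem with a click model. Cascading bandits assume a known form of user behavior [14, 17]. TopRank [15] and RecurRank [16] handle broad classes of unknown click models. With $K$ displayed positions, their regrets are $O(\sqrt{K^3LT\log T})$ and, for $d$-dimensional linear relevance, $O(K\sqrt{dT\log(LT)})$. Both rank one fixed item set for one fixed click model. We use the factored model of [16], but let the query and the user change in every round and allow any scoring class.

The second family trains a parametric ranker across queries. It includes DBGD [24], PDGD [18], PairRank [10] and the extension of PairRank to very wide networks [11]. The last two state polylogarithmic bounds on the number of mis-ordered pairs. These bounds assume unbiased pair labels and a minimum gap, and they scale inversely with the probability that the whole list is examined. Our bounds are of order $\sqrt T$ and make none of these assumptions. Counterfactual learning to rank does correct for position bias, but it needs a model of the examination propensities [8, 12].

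The third family reduces contextual bandits to regression through inverse gap weighting [1], using online [9] or offline [20, 22] learners. The closest result is that of Qin and Zhang [19]. They obtain regret $\tilde O(\sqrt{KLT\log|\mathcal F|})$ for semi-bandits, where the reward of each chosen item is observed without bias. Position effects can enter their setting only as part of the known reward class, and cannot depend on the other items shown. In our setting each observation is multiplied by an unmodeled factor, so regression on clicks is not well specified.

Several ingredients are borrowed. Cancelling a multiplicative nuisance by conditioning is the idea of Cox's partial likelihood [7], and our pairwise loss corresponds to nested case-control sampling [23]. Randomization is used to cancel position bias in FairPairs [21] and TopRank, and to cancel an additive nuisance in [13]. Heavy-tailed perturbations have been studied for non-contextual semi-bandits [5, 25]. Retraining in doubling epochs follows [22], and the likelihood argument in Appendix E is classical [26]. To our knowledge, the reduction and the contraction inequality behind it are new.

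## 3 Method

We first define the click model and the regret. We then describe how HazardRank ranks and trains, and analyze it. Full proofs are in the appendix.

### 3.1 Problem Formulation

In round $t=1,\dots,T$, a user issues a query $q_t$ with candidates $[L]=\{1,\dots,L\}$. The query includes all document features. The ranker chooses a permutation $\tau$, where $\tau(k)$ is the document at position $k$. It displays the first $K\le L$ positions and observes clicks $c_1,\dots,c_K\in\{0,1\}$. We write $\tau_{<k}$ for the ordered list above position $k$.

Each document has an unknown relevance $a(q,i)\in(0,1]$. A *scorer* is a real function $f(q,i)$, and $f^*=\log a$. Given the past, the query and the user, the clicks depend on the ranker's random choices only through $\tau$.

**Assumption 1 (Examination hypothesis).** In each round there is an unknown function $\chi_t$ with values in $[0,1]$ such that
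$$\mathbb P(c_k=1\mid\tau)=\chi_t(\tau_{<k})\,a(q_t,\tau(k)).$$

Clicks within a session may be arbitrarily dependent. Our main theorem needs only Assumption 1. Theorem 2 uses a stronger form.

**Assumption 2 (Sequential clicks).** For an unknown $\chi_t$ with values in $[0,1]$,
$$\mathbb P(c_k=1\mid\tau,c_{<k})=\chi_t(\tau_{<k},c_{<k})\,a(q_t,\tau(k)).$$

Averaging over $c_{<k}$ gives Assumption 1. The position-based, cascade, dependent click, user browsing and dynamic Bayesian network models [6] all satisfy Assumption 2, with $a$ as the attractiveness.

A metric is given by weights $1\ge w_{t,1}\ge\dots\ge w_{t,K}\ge0$, which the ranker need not know. Let $\tau_t^*$ sort the candidates by decreasing relevance. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\sum_{k=1}^Kw_{t,k}\big[a(q_t,\tau_t^*(k))-a(q_t,\tau_t(k))\big].$$
We let $\rho\ge1$ be a number such that
$$w_{t,k}\le\rho\,\chi_t(\tau_{<k})\quad\text{for all }t,k,\tau.\tag{1}$$
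It measures how much the metric cares about positions that users rarely see. This definition covers the usual objectives.

- **Clicks.** Suppose, as in [16], that $\chi_t(\tau^*_{t,<k})$ is nonincreasing in $k$ and is at most $\chi_t(\tau_{<k})$ for every $\tau$. This holds in the cascade model and in the position-based model with decreasing bias. With $w_{t,k}=\chi_t(\tau^*_{t,<k})$, the regret bounds the expected number of clicks lost relative to $\tau_t^*$, and $\rho=1$.
- **DCG and NDCG.** Take $w_{t,k}=1/\log_2(1+k)$. If each displayed position has $\chi_t\ge\nu$, then $\rho=1/\nu$ works. If a factor is moved from $a$ to $\chi_t$ so that $\max_ia(q,i)=1$, the ideal DCG is at least 1, and DCG regret bounds NDCG regret.
- **Mis-ordered pairs.** With $K=L$ and $w_{t,k}=(L-k)/L$, a round's regret is $1/L$ times the sum of the relevance gaps of its mis-ordered pairs.

The environment is *stochastic* if the triples of query, user and weights are i.i.d. It is *adversarial* if each triple may depend on the history, but is fixed before the ranker randomizes in that round.

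### 3.2 Online Ranking with a Supervised Learner

#### 3.2.1 Exploration by Heavy-Tailed Noise

Let $s_i=f(q,i)$ be the current scores, let $s_{\max}=\max_is_i$, and let $\gamma>0$. Draw independent uniform variables $U_i\in(0,1)$ and set
$$Z_i=\frac1{\gamma U_i},\qquad X_i=\begin{cases}s_i+Z_i,&Z_i\le1,\\ s_{\max}+Z_i,&Z_i>1.\end{cases}\tag{2}$$
The list $\tau$ sorts the documents by decreasing $X_i$. When $\gamma$ is large, most scores move by about $1/\gamma$, and an occasional document moves far up the list.

#### 3.2.2 Training Examples without Propensities

Write $X_{(n)}=X_{\tau(n)}$ and $X_{(0)}=\infty$. Let $\mathcal R_n$ be the set of documents not placed above position $n$. Let $F_i$ be the distribution function of $X_i$, and let $h_i=F_i'/F_i$ be its reversed hazard rate. Wherever $F_i(x)>0$, it has a closed form. It equals $1/(z(\gamma z-1))$ with $z=x-s_i$ if $x\le s_i+1$, and with $z=x-s_{\max}$ if $x>s_{\max}+1$. It is zero in between. Define
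$$p_n(i)=\frac{h_i(X_{(n)})}{\sum_{j\in\mathcal R_n}h_j(X_{(n)})}\quad(i\in\mathcal R_n),$$
and $p_n(i)=0$ otherwise.

Let $\mathcal G_n$ be the $\sigma$-field generated by $\tau_{<n}$ and $X_{(1)},\dots,X_{(n-1)}$. Given $\mathcal G_n$ and $X_{(n)}$, the document $\tau(n)$ has law $p_n$ (Appendix A). If we also condition on a click at position $n$, the factor $\chi_t(\tau_{<n})$ cancels. The document then has law $P_n^{f^*}$, where
$$P_n^f(i)=\frac{p_n(i)e^{f(q,i)}}{\sum_jp_n(j)e^{f(q,j)}}.$$
We therefore give a session the **listwise loss**
$$\mathcal L(f)=-\sum_{n\le K}c_n\log P_n^f(\tau(n)).$$
This is the usual softmax cross-entropy, with known offsets $\log p_n(i)$.

There is also a pairwise version. For a clicked position $n$, redraw the $X_i$ of all $i\in\mathcal R_n$ independently, each conditioned to lie below $X_{(n-1)}$. Call the document with the largest new value the *rival* $j_n$. The redraw is not shown to the user. With $\sigma(x)=1/(1+e^{-x})$, the **pairwise loss** is the unmodified RankNet loss
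$$\mathcal L^{\rm pair}(f)=-\sum_{n\le K}c_n\log\sigma\big(f(q,\tau(n))-f(q,j_n)\big).$$

#### 3.2.3 The Reduction

**Definition 1 (Learners).** Fix either loss, and call it $\ell$.

- An *offline learner has complexity* $\mathcal E$ if the following holds for every $n\le T$. Given $n$ i.i.d. sessions logged with a fixed scorer and a fixed $\gamma$, it returns $\hat f$ with $\mathbb E[\ell(\hat f)-\ell(f^*)]\le\mathcal E/n$ on a fresh session of the same kind.
- An *online learner has complexity* $\mathcal E$ if the scorers $f_t$ that it supplies for ranking satisfy $\mathbb E\sum_{t\le T}[\ell_t(f_t)-\ell_t(f^*)]\le\mathcal E$.

The number $\mathcal E>0$ may depend on $T$. It includes any approximation or optimization error.

> **Algorithm 1: HazardRank**
>
> Start with $f_0=0$. For epochs $e=0,1,2,\dots$:
> 1. For the next $2^e$ rounds, rank by (2) with scorer $f_e$ and parameter $\gamma_e$. Log one training example per click.
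> 2. Run the offline learner on this epoch's sessions to get $f_{e+1}$.
>
> With an online learner, keep $\gamma$ fixed, rank with $f_t$, and pass each session to the learner at once.

Apart from scoring and training, the cost is one sort per query and $O(L)$ operations per click.

### 3.3 Regret Analysis

Fix one round and drop $t$ and $q$ from the notation. Let $s\in\mathbb R^L$ be the scores used in (2). Let $s'$ be any other score vector, such as the one obtained after retraining.

Clicks reveal relevance only up to scale. We measure what position $n$ reveals about the error of $s'$ by
$$y_n=\mathbb E\Big[\min_{\lambda\ge0}\sum_ip_n(i)\big(\sqrt{a_i}-\lambda e^{s'_i/2}\big)^2\,\Big|\,\mathcal G_n\Big].$$
We put $\bar y_n=\min\{y_n,K/\gamma\}$ and
$$\operatorname{err}(s,s')=\sum_{n\le K}\mathbb E[\chi(\tau_{<n})\,\bar y_n].$$
The truncation matters only for Theorem 2. The first lemma shows that both losses control this error.

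**Lemma 1.** For a session ranked with $s$:

(a) $\operatorname{err}(s,s')\le\mathbb E[\mathcal L(s')-\mathcal L(f^*)]$.

(b) If $\gamma\ge2L$, then $\operatorname{err}(s,s)\le16\,\mathbb E[\mathcal L^{\rm pair}(s)-\mathcal L^{\rm pair}(f^*)]$.

(c) If $\max_{i,j}(s'_i-s'_j)\le\log\kappa$, then $\operatorname{err}(s,s')\le4\kappa\,\mathbb E[\mathcal L^{\rm pair}(s')-\mathcal L^{\rm pair}(f^*)]$.

Next we measure the quality of a score vector through document pairs. Let
$$A_{ij}=a_i+a_j,\qquad\delta_{ij}=a_i-a_j,\qquad\hat\delta_{ij}(s)=A_{ij}\tanh\frac{s_i-s_j}2.$$
Here $\hat\delta_{ij}(s)$ is the gap predicted by $s$. It equals $\delta_{ij}$ when $s=\log a$. Let $S_k^*$ be the first $k$ documents of $\tau^*$.

**Definition 2 (Cut potential).** A *$k$-matching* is a possibly empty set of disjoint pairs $(i,j)$ with $i\in S_k^*$ and $j\notin S_k^*$. With $w_{K+1}=0$, define
$$\Phi_k(s)=\max_{k\text{-matchings }M}\sum_{(i,j)\in M}\Big(|\hat\delta_{ij}(s)-\delta_{ij}|-\frac{\delta_{ij}}2\Big),\qquad\Phi(s)=\sum_{k\le K}(w_k-w_{k+1})\Phi_k(s).$$

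The potential ignores errors smaller than half the true gap, and $0\le\Phi\le3K$. It bounds the regret of a round.

**Lemma 2.** The expected regret of a round ranked with $s$ is at most $2\Phi(s)+4L/\gamma$.

The next lemma is the core of the analysis.

**Lemma 3 (Contraction).** With $C_0=4320$, for all $s,s'\in\mathbb R^L$ and $\gamma>0$,
$$\Phi(s')\le\tfrac14\Phi(s)+\frac L\gamma+C_0\,\rho\gamma\operatorname{err}(s,s').$$

*Proof Sketch.* Fix a $k$-matching. Each of its pairs competes for some position in the top $k$ with probability of order at least $1/(\gamma g_{ij})$. Here $g_{ij}$ accounts for how far $s$ separates the pair and how far below the cutoff it places them. The error of $s'$ on a pair is thus at most a small multiple of $A_{ij}g_{ij}$, plus a term that the loss detects. It remains to bound $\sum A_{ij}g_{ij}$. If $s$ places both documents of a pair too low, we re-match one of them to a document that $s$ places higher. This produces new $k$-matchings, so the sum is controlled by $\Phi_k(s)$ and the true gaps. Appendix C gives the details.

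Below, $C$ denotes an absolute constant.

**Theorem 1 (Reduction).** *Suppose Assumption 1 holds.*

*(a) In a stochastic environment, take any offline learner of complexity $\mathcal E$ for the listwise loss, and set $\gamma_e=\sqrt{2^eL/(\rho\mathcal E)}$. HazardRank makes at most $\log_2T$ training calls, and*
$$R_T\le C\big(\sqrt{\rho LT\mathcal E}+K\big).$$

*(b) In an adversarial environment, take any online learner of complexity $\mathcal E$ for the listwise loss, and set $\gamma=\sqrt{LT/(\rho\mathcal E)}$. Then*
$$R_T\le C\sqrt{\rho LT\mathcal E}.$$

*(c) For the pairwise loss, part (b) holds with $\gamma$ replaced by $\max\{\gamma,2L\}$ and an added term $C\rho L\mathcal E$. Part (a) holds with $\kappa\mathcal E$ in place of $\mathcal E$, provided the learner's scores within a query differ by at most $\log\kappa$.*

*Proof Sketch.* By Lemmas 1 and 3, the expected potential shrinks by a factor of 4 in each epoch, up to an added $O(\sqrt{\rho L\mathcal E/2^e})$. Epoch lengths only double, so Lemma 2 gives a geometric sum. For an online learner, apply Lemma 3 with $s'=s$. See Appendix D.

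A session can contain $K$ clicks, so the complexity of a finite class can grow with $K$. Under sequential clicks, this growth does not reach the leading term of the regret.

**Theorem 2 (Finite classes).** *Suppose Assumption 2 holds and $T\ge2$. Let $\mathcal F$ be a finite class containing a scorer within $1/(KT)$ of $f^*$ everywhere, up to an additive function of the query. Put $\Lambda=1+\log|\mathcal F|$, and tune $\gamma$ as in Theorem 1(a) and (b) with $\mathcal E=\Lambda$. In a stochastic environment, minimizing the empirical listwise loss over $\mathcal F$ gives*
$$R_T\le C\big(\sqrt{\rho LT\Lambda}+\rho K^2\Lambda\log T\big).$$
*In an adversarial environment, drawing $f_t$ with probability proportional to $\exp(-\frac12\sum_{t'<t}\mathcal L_{t'}(f))$ gives the same bound without the factor $\log T$.*

**Theorem 3 (Lower bound).** *Let $L\ge2K$, $\rho\ge1$, $N\in\mathbb N$ and $T\ge\rho LN$. Fix weights $w$, and let $\bar w=\frac1K\sum_kw_k$. There is a class $\mathcal F$ of size $\lfloor L/K\rfloor^N$ with the following property. For every algorithm, some stochastic environment with $f^*\in\mathcal F$, independent clicks and the known examination probability $\chi\equiv1/\rho$ gives*
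$$R_T\ge\frac{\bar w}{100}\sqrt{\frac{\rho LT\log|\mathcal F|}{\log\lfloor L/K\rfloor}}.$$

*Remark 1.* For worst-case click regret, take $\rho=1$ and $w\equiv1$. The leading term of Theorem 2 is then optimal up to $O(\sqrt{\log(L/K)})$. For DCG it is optimal up to a further factor $\log_2(1+K)$. Not knowing the click model therefore costs at most these factors.

*Remark 2.* The dependence on $\mathcal E$ in Theorem 1(a) is optimal up to $O(\sqrt{\log L})$. Take $K=1$ in Theorem 3. All likelihood ratios in that construction are bounded, so KL divergence is at most a constant times squared Hellinger distance. Appendix E then shows that empirical loss minimization has $\mathcal E=O(\Lambda)$.

*Remark 3.* Suppose $f^*$ is a network with $d$ parameters in the unit ball, and scores are $G$-Lipschitz in the parameters. A cover of size $(1+2GKT)^d$ satisfies the condition of Theorem 2. The leading term is then $\tilde O(\sqrt{\rho LdT})$, with no condition on width. The single-layer RankNet of [10] is a special case.

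*Remark 4.* The algorithm depends on the metric only through $\rho$. If it is run with $\rho=1$, inequalities (10) and (11) show that Theorem 1(a) and (b) hold for all metrics at once, with $\rho$ in place of $\sqrt\rho$.

## 4 Conclusion

Under the examination hypothesis, ranking online from biased clicks reduces to supervised learning to rank. The learner needs no confidence intervals and no propensity model, and the resulting regret is nearly minimax optimal.

The result has limits. Assumption 1 excludes trust bias and any influence of lower-ranked documents. The offline pairwise bound carries a factor $\sqrt\kappa$ that the listwise and online pairwise bounds avoid, and we do not know whether another reduction removes it. We have not optimized the constants or run experiments.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

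[2] A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[3] C. Burges. From RankNet to LambdaRank to LambdaMART: An overview. Technical report, Microsoft Research, 2010.

[4] Z. Cao, T. Qin, T.-Y. Liu, M.-F. Tsai and H. Li. Learning to rank: From pairwise approach to listwise approach. ICML, 2007.

[5] B. Chen, J. Lee, C. Kim and J. Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.

[6] A. Chuklin, I. Markov and M. de Rijke. *Click Models for Web Search*. Morgan & Claypool, 2015.

[7] D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.

[8] Z. Fang, A. Agarwal and T. Joachims. Intervention harvesting for context-dependent examination-bias estimation. SIGIR, 2019.

[9] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

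[10] Y. Jia, H. Wang, S. Guo and H. Wang. PairRank: Online pairwise learning to rank by divide-and-conquer. WWW, 2021.

[11] Y. Jia and H. Wang. Learning neural ranking models online from implicit user feedback. arXiv:2201.06658, 2022.

[12] T. Joachims, A. Swaminathan and T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM, 2017.

[13] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.

[14] B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[15] T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.

[16] S. Li, T. Lattimore and C. Szepesvári. Online learning to rank with features. ICML, 2019.

[17] S. Li, B. Wang, S. Zhang and W. Chen. Contextual combinatorial cascading bandits. ICML, 2016.

[18] H. Oosterhuis and M. de Rijke. Differentiable unbiased online learning to rank. CIKM, 2018.

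[19] H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

[20] H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

[21] F. Radlinski and T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. AAAI, 2006.

[22] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

[23] D. C. Thomas. Addendum to "Methods of cohort analysis: Appraisal by application to asbestos mining." *JRSS A*, 1977.

[24] Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.

[25] J. Zhan, Y. Xin, C. Sun and Z. Zhang. Follow-the-perturbed-leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. arXiv:2504.07307, 2025.

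[26] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## Appendix

### A Preliminaries

**Clipping and tails.** Write $\langle x\rangle=\min\{1,\max\{x,0\}\}$. This function is nondecreasing and subadditive. Since $\tanh$ is concave on $[0,\infty)$ and $\tanh(1/2)>1/3$,
$$\tanh(x/2)\le\langle x\rangle\le3\tanh(x/2)\qquad(x\ge0).\tag{3}$$
By (2), $s_i\le X_i\le s_{\max}+Z_i$ and $\mathbb P(Z_i\ge z)\le1/(\gamma z)$. Also, $X_i>x$ implies $Z_i>\langle x-s_i\rangle$. Hence
$$\mathbb P(X_i>x)\,\langle x-s_i\rangle\le1/\gamma.\tag{4}$$
The $X_i$ have densities, so ties have probability zero.

**The law of a position.** Given $\mathcal G_n$, the variables $X_i$ with $i\in\mathcal R_n$ are independent, each conditioned to lie below $X_{(n-1)}$. This conditioning can only decrease their upper tails. The conditional density of $(\tau(n),X_{(n)})$ at $(i,x)$ is proportional to
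$$F_i'(x)\prod_{j\in\mathcal R_n\setminus\{i\}}F_j(x)=h_i(x)\prod_{j\in\mathcal R_n}F_j(x).$$
So $\tau(n)$ has law $p_n$ given $\mathcal G_n$ and $X_{(n)}$. Given $\mathcal G_n$ alone, it has law $\bar p_n=\mathbb E[p_n\mid\mathcal G_n]$. The rival is an independent draw from $\bar p_n$.

**Distances.** Let $H^2(P,P')=\sum_i(\sqrt{P(i)}-\sqrt{P'(i)})^2$. Recall that $H^2\le\mathrm{KL}$. Put $b_i=e^{s'_i}$, $m_n=\sum_ip_n(i)a_i$ and $H_n^2=H^2(P_n^{f^*},P_n^{s'})$. Choosing $\lambda^2=m_n/\sum_ip_n(i)b_i$ in the definition of $y_n$ gives
$$y_n\le\mathbb E[m_nH_n^2\mid\mathcal G_n].\tag{5}$$

For a pair $(i,j)$, let $\theta$ and $\theta'$ be the polar angles of $(\sqrt{a_i},\sqrt{a_j})$ and $(\sqrt{b_i},\sqrt{b_j})$. Then $\delta_{ij}=A_{ij}\cos2\theta$ and $\hat\delta_{ij}(s')=A_{ij}\cos2\theta'$. The squared distance from the first vector to the line spanned by the second is $A_{ij}\sin^2(\theta-\theta')$. Moreover, $|\cos2\theta-\cos2\theta'|\le2|\sin(\theta-\theta')|$. So for every $\lambda$,
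$$(\sqrt{a_i}-\lambda\sqrt{b_i})^2+(\sqrt{a_j}-\lambda\sqrt{b_j})^2\ \ge\ D_{ij}:=\frac{(\hat\delta_{ij}(s')-\delta_{ij})^2}{4A_{ij}}.\tag{6}$$

### B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By Assumption 1 and the law of $\tau(n)$,
$$\mathbb E[\mathcal L(s')-\mathcal L(f^*)]=\sum_n\mathbb E\big[\chi(\tau_{<n})\,m_n\,\mathrm{KL}(P_n^{f^*}\|P_n^{s'})\big].$$
Part (a) follows from (5).

For the pairwise loss, let $\mathrm{kl}_{ij}$ be the KL divergence from $\mathrm{Ber}(a_i/A_{ij})$ to $\mathrm{Ber}(\sigma(s'_i-s'_j))$. Given $\mathcal G_n$, the expected excess loss at position $n$ is $\chi(\tau_{<n})$ times
$$\sum_{i,j}\bar p_n(i)\bar p_n(j)\,a_i\log\frac{a_i/A_{ij}}{\sigma(s'_i-s'_j)}=\frac12\sum_{i,j}\bar p_n(i)\bar p_n(j)A_{ij}\,\mathrm{kl}_{ij}.$$
The squared Hellinger distance between these Bernoulli laws is $2-2\cos(\theta-\theta')\ge\sin^2(\theta-\theta')$. Therefore
$$A_{ij}\,\mathrm{kl}_{ij}\ge\frac{(\sqrt{a_ib_j}-\sqrt{a_jb_i})^2}{b_i+b_j}=\sigma(s'_j-s'_i)\Big(\sqrt{a_i}-\sqrt{a_j/b_j}\,\sqrt{b_i}\Big)^2.$$
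For every fixed $\lambda\ge0$ we have $\sum_i\bar p_n(i)(\sqrt{a_i}-\lambda\sqrt{b_i})^2\ge y_n$. So the conditional excess loss is at least $\frac12\chi(\tau_{<n})\beta_ny_n$, where
$$\beta_n=\sum_j\bar p_n(j)\min_{i\in\mathcal R_n}\sigma(s'_j-s'_i).$$
In case (c), $\beta_n\ge1/(1+\kappa)\ge1/(2\kappa)$.

In case (b), with conditional probability at least $1-L/\gamma\ge1/2$, no document in $\mathcal R_n$ has $Z_i>1$. The winner then has a score within 1 of the highest remaining score. Thus $\beta_n\ge\sigma(-1)/2\ge1/8$. ∎

**Proof of Lemma 2.** Let $S_k$ be the first $k$ documents of $\tau$, and let $r_k=\sum_{i\in S_k^*}a_i-\sum_{i\in S_k}a_i$. The round's regret is $\sum_k(w_k-w_{k+1})r_k$. The coefficients are nonnegative and sum to $w_1\le1$. So it suffices to prove $\mathbb Er_k\le2\Phi_k(s)+4L/\gamma$. This is trivial for $k=L$, so let $k<L$.

Match $S_k^*\setminus S_k$ to $S_k\setminus S_k^*$ in any way. This gives a $k$-matching $M$ with $\sum_M\delta_{ij}=r_k$. By Definition 2,
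$$r_k/2\le\Phi_k(s)+\sum_M\hat\delta_{ij}(s).$$
Let $Y_j$ be the $k$-th largest of the values $X_l$ with $l\ne j$. For $(i,j)\in M$ we have $s_i\le X_i\le Y_j<X_j$. Using (3) and $A_{ij}\le2$,
$$\sum_M\hat\delta_{ij}(s)\le2\sum_{j\in[L]}\mathbf 1\{X_j>Y_j\}\langle Y_j-s_j\rangle.$$
Since $Y_j$ is independent of $X_j$, (4) bounds the expectation of the right side by $2L/\gamma$. ∎

### C Proof of Lemma 3

#### C.1 How Often Two Documents Compete

**Lemma 4.** Let $1\le r\le k\le K$. Suppose fewer than $k-r/2$ documents have $s_l>u$. For $i\ne j$, put
$$d_{ij}=\max\{u,s_i,s_j\}-\min\{s_i,s_j\},\qquad g_0=\frac{4L}{\gamma r}.$$
There are a number $0<g_{ij}\le3(\langle d_{ij}\rangle+g_0)$ and $\mathcal G_n$-measurable variables $o_n(i,j)\ge0$ such that:

1. $o_n(i,j)\le\mathbb E[\min\{p_n(i),p_n(j)\}\mid\mathcal G_n]$;
2. $o_n(i,j)\le1/(\gamma g_{ij})$;
3. $\sum_{n\le k}\mathbb E\,o_n(i,j)\ge1/(24\gamma g_{ij})$.

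*Proof.* Let $v=\max\{u,s_i,s_j\}$. We choose $g=g_{ij}$ and an interval $J$ in two cases.

- If $d_{ij}+g_0\le1/3$, take $g=d_{ij}+g_0$ and $J=(v+g,v+2g)$. For $x\in J$, both $x-s_i$ and $x-s_j$ lie in $[g,3g]\subseteq[1/\gamma,1]$. So both densities are at least $1/(9\gamma g^2)$ on $J$.
- Otherwise, take $g=\max\{1,g_0\}$ and $J=(s_{\max}+g,\infty)$. Both densities equal $1/(\gamma(x-s_{\max})^2)$ on $J$.

In either case, $g_0\le g\le3(\langle d_{ij}\rangle+g_0)$ and
$$\int_J\min\{F_i',F_j'\}\ge\frac1{9\gamma g}.$$
Also, every document $l$ with $s_l\le v$ satisfies
$$\mathbb P(X_l>\inf J)\le\frac1{\gamma g}\le\frac r{4L}.\tag{7}$$
This follows from (4) in the first case and from $X_l\le s_{\max}+Z_l$ in the second.

Define
$$o_n(i,j)=\mathbb E\big[\min\{p_n(i),p_n(j)\}\mathbf 1\{X_{(n)}\in J\}\mid\mathcal G_n\big].$$
Property 1 is immediate. For property 2, note that $o_n(i,j)\le\mathbb P(\tau(n)=i,\,X_i\in J\mid\mathcal G_n)$. This vanishes if $i\notin\mathcal R_n$. Otherwise it is at most $\mathbb P(X_i>\inf J)$, and (7) applies.

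For property 3, let $N(x)$ count the documents $l\notin\{i,j\}$ with $X_l>x$. The law of $\tau(n)$ gives
$$\begin{aligned}\sum_{n\le k}\mathbb E\,o_n(i,j)&=\sum_{n\le k}\mathbb E\Big[\mathbf 1\{\tau(n)=i,\ X_i\in J\}\min\Big\{1,\frac{p_n(j)}{p_n(i)}\Big\}\Big]\\&=\mathbb E\Big[\mathbf 1\{X_i\in J,\ X_j<X_i,\ N(X_i)<k\}\min\Big\{1,\frac{h_j(X_i)}{h_i(X_i)}\Big\}\Big]\\&=\int_J\min\{F_i'F_j,\,F_j'F_i\}(x)\ \mathbb P(N(x)<k)\,dx.\end{aligned}$$
By (7), $F_i,F_j\ge3/4$ on $J$. If $N(x)\ge k$, then more than $r/2$ documents with $s_l\le u$ have $X_l>x$. For $x\in J$, their expected number is at most $r/4$ by (7). Markov's inequality gives $\mathbb P(N(x)<k)\ge1/2$. The integral is thus at least $\frac34\cdot\frac12\cdot\frac1{9\gamma g}=\frac1{24\gamma g}$. ∎

#### C.2 The Contraction

Fix $k\le K$ and a $k$-matching $M$ of size $r\ge1$. Write $\delta(M)=\sum_M\delta_{ij}$ and $I_k=\sum_{n\le k}\mathbb E\bar y_n$.

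Set aside the $k-r$ documents of $S_k^*$ that $M$ does not use. Among all other documents, let $\mathcal P$ consist of $\lceil r/2\rceil$ with the highest scores under $s$. Let $u$ be the lowest score in $\mathcal P$. At most $k-r+\lceil r/2\rceil-1<k-r/2$ documents have scores above $u$. So Lemma 4 applies to every pair of $M$.

**Step 1: what the data detect.** The pairs of $M$ are disjoint. By (6) and property 1,
$$y_n\ge\sum_Mo_n(i,j)D_{ij}\ge\sum_Mo_n(i,j)\min\{D_{ij},g_{ij}\}.$$
By property 2 the last sum is at most $K/\gamma$, so it is also a lower bound on $\bar y_n$. Take expectations, sum over $n\le k$ and use property 3:
$$\sum_M\min\{1,D_{ij}/g_{ij}\}\le24\gamma I_k.\tag{8}$$

**Step 2: bounding the $g_{ij}$.** We claim that
$$\sum_MA_{ij}g_{ij}\le45\,\Phi_k(s)+71\,\delta(M)+24L/\gamma.\tag{9}$$
In this step $\hat\delta$ is evaluated at $s$. For $i\in S_k^*$ and $j\notin S_k^*$, let $e_{ij}=|\hat\delta_{ij}-\delta_{ij}|-\delta_{ij}/2$. Then $|\hat\delta_{ij}|\le e_{ij}+\frac32\delta_{ij}$. If $\hat\delta_{ij}\le0$, we have the stronger bound $|\hat\delta_{ij}|\le e_{ij}$.

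Put $z_{ij}=\langle u-\max\{s_i,s_j\}\rangle$, so that $\langle d_{ij}\rangle\le\langle|s_i-s_j|\rangle+z_{ij}$. By (3),
$$\sum_MA_{ij}\langle|s_i-s_j|\rangle\le3\sum_M|\hat\delta_{ij}|\le3\Phi_k(s)+\tfrac92\delta(M).$$

A pair with $z_{ij}>0$ has both scores below $u$, so neither of its documents lies in $\mathcal P$. Split these pairs into two groups of size at most $\lceil r/2\rceil$. Within a group, assign a distinct $l\in\mathcal P$ to each pair $(i,j)$, and form a new pair as follows.

- If $l\notin S_k^*$, form $(i,l)$. Here $A_{ij}\le2a_i\le2A_{il}$, $z_{ij}\le\langle s_l-s_i\rangle$ and $\hat\delta_{il}\le0$. Hence
$$A_{ij}z_{ij}\le6|\hat\delta_{il}|\le6e_{il}.$$
- If $l\in S_k^*$, form $(l,j)$. Here $A_{ij}=2a_j+\delta_{ij}\le A_{lj}+\delta_{ij}$ and $z_{ij}\le\langle s_l-s_j\rangle$. Hence
$$A_{ij}z_{ij}\le3|\hat\delta_{lj}|+\delta_{ij}\le6|\hat\delta_{lj}|+\delta_{ij}\le6e_{lj}+9\delta_{lj}+\delta_{ij}.$$

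The new pairs of a group form a $k$-matching, so their $e$-values sum to at most $\Phi_k(s)$.

In the second case, both $l$ and $j$ are used by $M$. Write $\delta_{lj}=(a_l-a_{\tau^*(k)})+(a_{\tau^*(k)}-a_j)$, a sum of two nonnegative terms, and split each gap of $M$ in the same way. This shows that the $\delta_{lj}$ of a group sum to at most $\delta(M)$.

Adding the two groups gives $\sum_MA_{ij}z_{ij}\le12\Phi_k(s)+19\delta(M)$. Therefore
$$\sum_MA_{ij}\langle d_{ij}\rangle\le15\Phi_k(s)+23.5\,\delta(M).$$
Since $g_{ij}\le3(\langle d_{ij}\rangle+g_0)$ and $\sum_M3A_{ij}g_0\le24L/\gamma$, the claim (9) follows.

**Step 3: conclusion.** We have $|\hat\delta_{ij}(s')-\delta_{ij}|=2\sqrt{A_{ij}D_{ij}}$, and this quantity is at most 3. Use the AM-GM inequality when $D_{ij}\le g_{ij}$, and the bound 3 otherwise:
$$|\hat\delta_{ij}(s')-\delta_{ij}|\le\frac{A_{ij}g_{ij}}{180}+180\min\{1,D_{ij}/g_{ij}\}.$$
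Sum over $M$ and apply (8) and (9). Since $71/180<1/2$,
$$\sum_M\Big(|\hat\delta_{ij}(s')-\delta_{ij}|-\frac{\delta_{ij}}2\Big)\le\tfrac14\Phi_k(s)+\frac L\gamma+C_0\gamma I_k.$$
This also holds for the empty matching, so the right side bounds $\Phi_k(s')$. Finally, multiply by $w_k-w_{k+1}$ and sum over $k$. By (1),
$$\sum_k(w_k-w_{k+1})I_k=\sum_nw_n\,\mathbb E\bar y_n\le\rho\operatorname{err}(s,s').\qquad∎$$

### D Proof of Theorem 1

**Offline learners.** Let $n_e=2^e$, and let $E=\lfloor\log_2T\rfloor$ be the last epoch. Let $\phi_e=\mathbb E\,\Phi(f_e)$. For $e<E$, let $\eta_e=\mathbb E\operatorname{err}(f_e,f_{e+1})$, with parameter $\gamma_e$. Both expectations are over the training data and a fresh round. Lemma 3 gives
$$n_{e+1}\phi_{e+1}\le\tfrac12n_e\phi_e+2n_e\big(L/\gamma_e+C_0\rho\gamma_e\eta_e\big).$$
Summing, and using $\phi_0\le3K$,
$$\sum_{e\le E}n_e\phi_e\le6K+4\sum_{e<E}n_e\big(L/\gamma_e+C_0\rho\gamma_e\eta_e\big).$$
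By Lemma 2,
$$R_T\le12K+12\sum_{e\le E}\frac{n_eL}{\gamma_e}+8C_0\rho\sum_{e<E}n_e\gamma_e\eta_e.\tag{10}$$
Given $f_e$, the sessions of epoch $e$ are i.i.d. So Lemma 1(a) gives $n_e\eta_e\le\mathcal E$. Epoch $e$ then contributes $O(\sqrt{\rho L\mathcal En_e})$ to (10), and the geometric sum proves (a).

**Online learners.** Lemma 3 with $s'=s$ gives $\Phi(s)\le\frac43\big(L/\gamma+C_0\rho\gamma\operatorname{err}(s,s)\big)$. By Lemma 2,
$$R_T\le\frac{7LT}\gamma+3C_0\rho\gamma\sum_t\mathbb E\operatorname{err}_t(f_t,f_t).\tag{11}$$
The sum is at most $\mathcal E$ by Lemma 1(a). This proves (b).

For (c), use Lemma 1(b) in (11) and Lemma 1(c) in (10). ∎

### E Proof of Theorem 2

**One session.** Fix a round ranked with $s$, and fix $s'$. Let $Q_0=1$ and
$$Q_n=Q_{n-1}\xi_n,\qquad\xi_n=\left(\frac{P_n^{s'}(\tau(n))}{P_n^{f^*}(\tau(n))}\right)^{c_n/2}.$$
Then $Q_K=\exp(-\frac12[\mathcal L(s')-\mathcal L(f^*)])$. Put $\varepsilon=1-\mathbb EQ_K$. We show that
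$$\operatorname{err}(s,s')\le(4+8K^2/\gamma)\,\varepsilon.\tag{12}$$

Write $\chi_n=\chi(\tau_{<n},c_{<n})$. By Assumption 2, given $\mathcal G_n$, the clicks $c_{<n}$ are independent of the remaining $X_i$. Conditionally on $\mathcal G_n$, $c_{<n}$ and $X_{(n)}$, a click therefore has probability $\chi_nm_n$, and the clicked document has law $P_n^{f^*}$. So $\xi_n$ has conditional mean $1-\frac12\chi_nm_nH_n^2$ and conditional second moment 1.

It follows that $\mathbb EQ_n^2=1$ and that $\mathbb EQ_n$ is nonincreasing. Telescoping and using (5),
$$\varepsilon\ge\tfrac12\sum_n\mathbb E[Q_{n-1}\chi_ny_n].$$
Also,
$$\mathbb P(Q_{n-1}<\tfrac12)\le4\,\mathbb E(1-Q_{n-1})^2=8(1-\mathbb EQ_{n-1})\le8\varepsilon.$$
Now $\mathbb E[\chi_n\mid\mathcal G_n]=\chi(\tau_{<n})$. Splitting on whether $Q_{n-1}\ge1/2$ gives
$$\operatorname{err}(s,s')=\sum_n\mathbb E[\chi_n\bar y_n]\le2\sum_n\mathbb E[Q_{n-1}\chi_ny_n]+K\cdot\frac K\gamma\cdot8\varepsilon,$$
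which proves (12).

Write $Q^t(f)$ for $Q_K$ in round $t$ with $s'=f(q_t,\cdot)$. Let $f^\circ\in\mathcal F$ be the scorer close to $f^*$. Its loss on each click is within $2/(KT)$ of that of $f^*$. So the product of $Q^t(f^\circ)$ over any set of rounds is at least $\exp(-1)$.

**Stochastic environments.** Condition on the scorer used in an epoch of length $n$. Let $B(f)=\mathbb EQ^t(f)$ for fixed $f$, and let $\hat f$ minimize the empirical loss. By independence,
$$\mathbb E\sum_{f\in\mathcal F}B(f)^{-n}\prod_tQ^t(f)=|\mathcal F|.$$
Keep only the term $f=\hat f$, for which $\prod_tQ^t(\hat f)\ge\prod_tQ^t(f^\circ)\ge\exp(-1)$. Jensen's inequality gives
$$n\,\mathbb E[1-B(\hat f)]\le\mathbb E[-n\log B(\hat f)]\le\Lambda.$$
By (12), $n_e\gamma_e\eta_e\le(4\gamma_e+8K^2)\Lambda$. Substituting into (10) proves the first claim.

**Adversarial environments.** Let $\mu_t$ be the distribution from which $f_t$ is drawn. Let $f_t'$ be a second, independent draw from $\mu_t$, used only in the analysis. Put $V_t=\sum_f\prod_{t'\le t}Q^{t'}(f)$. Then $V_0=|\mathcal F|$, $V_T\ge\exp(-1)$ and
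$$\log(V_t/V_{t-1})\le\sum_f\mu_t(f)Q^t(f)-1.$$
Hence $\sum_t\mathbb E[1-Q^t(f_t')]\le\Lambda$. By (12),
$$\sum_t\mathbb E\operatorname{err}_t(f_t,f'_t)\le(4+8K^2/\gamma)\Lambda.$$
The two draws have the same expected potential. Applying Lemma 3 to $(f_t,f_t')$ therefore gives (11) with $\operatorname{err}_t(f_t,f_t')$ in place of $\operatorname{err}_t(f_t,f_t)$. This proves the second claim. ∎

### F Proof of Theorem 3

We use the standard construction with one independent problem per query [2]. Let $B=\lfloor L/K\rfloor\ge2$, $n=T/N$ and $W=\sum_kw_k$. Set
$$\Delta=\frac1{16}\sqrt{\frac{\rho B}{Kn}}\le\frac1{16}.$$
Queries are uniform over $N$ values. Each query has $B$ disjoint blocks of $K$ documents. One block has relevance $1/2+\Delta$, and all other documents have relevance $1/2$. The class $\mathcal F$ consists of the $B^N$ resulting functions $\log a$. A displayed document is clicked independently with probability $a/\rho$, so Assumption 2 and (1) hold. Choose the good blocks independently and uniformly.

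Fix a query $q$. Condition on the query sequence, in which $q$ occurs $T_q$ times, and on the good blocks of the other queries. Let $\mathbb P_z$ be the law of the interaction when block $z$ is good for $q$. Let $\mathbb P_0$ be the law when no block is good for $q$.

Let $G_z$ be the total weight of the positions given to block $z$ in rounds with query $q$, divided by $W$. Then $G_z\ge0$ and $\sum_zG_z\le T_q$. Under $\mathbb P_z$, the regret on $q$ is $\Delta W(T_q-G_z)$.

The bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ shows that each displayed document of block $z$ contributes at most $8\Delta^2/\rho$ to the divergence. By the chain rule,
$$\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le8\Delta^2KT_q/\rho.$$
Pinsker's and Jensen's inequalities give
$$\frac1B\sum_z\mathbb E_zG_z\le\frac{T_q}B+2\Delta\sqrt{\frac K{\rho B}}\;T_q^{3/2}.$$
Since $T_q$ is binomial with mean $n\ge1$, we have $\mathbb ET_q^{3/2}\le(2n^2)^{3/4}\le2n^{3/2}$. The average regret on $q$ is therefore at least $\Delta W(n-n/2-n/4)=\Delta Wn/4$.

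Sum over the queries and use $B\ge L/(2K)$. Some choice of good blocks then has
$$R_T\ge\frac{\Delta WT}4=\frac W{64}\sqrt{\frac{\rho BTN}K}\ge\frac{\bar w}{100}\sqrt{\rho LTN}.$$
Finally, $N=\log|\mathcal F|/\log B$. ∎
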